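# A short proof of the approximate independence of permutation mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Niles-Weed bounded the $\chi^2$ divergence between a permutation mixture and its i.i.d. counterpart in terms of the $\chi^2$ capacity and the diameter of the underlying family, whenever these are finite. We give a short, self-contained proof of all three bounds in their theorem, with the constant 10 improved to 4. Earlier proofs of the capacity bound rely on a saddle point analysis of individual elementary symmetric polynomials. We replace that analysis by one rescaling of the AM–GM inequality. A separate argument in the appendix lowers the constant to 1, which is attained for mixtures of two distributions.

## 1 Introduction

Let $n$ be even. Draw $n/2$ samples from $\mathcal N(\mu,1)$ and $n/2$ from $\mathcal N(-\mu,1)$, and shuffle them. How far is the result from an i.i.d. sample with the same marginal? Han and Niles-Weed [HNW26a] showed that for $0<\mu\le1$ the $\chi^2$ divergence is $O(\mu^4)$, uniformly in $n$. Their paper contains two arguments: a short one based on the AM–GM inequality, which gives $O(\mu^2)$ here, and a much more technical one, which gives the correct order. The purpose of this note is to show that the short argument, applied at a different scale, gives the correct order as well.

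In general, let $\mathcal P$ be a family of probability distributions on a common space, and let $P_1,\dots,P_n\in\mathcal P$. The *permutation mixture* and its i.i.d. counterpart are
$$
\mathbb P_n=\mathbb E_{\pi\sim\mathrm{Unif}(S_n)}\Big[\bigotimes_{i=1}^nP_{\pi(i)}\Big],\qquad \mathbb Q_n=\overline P^{\otimes n},\qquad\text{where }\ \overline P=\frac1n\sum_{i=1}^nP_i .
$$
They coincide when $n=1$, so we assume $n\ge2$ throughout.

**Definition 1.1** ([HNW26a]). The $\chi^2$ channel capacity, the $\chi^2$ diameter and the maximum $H^2$ singularity of $\mathcal P$ are
$$
\mathsf C=\sup_\rho\mathbb E_{P\sim\rho}\big[\chi^2(P\,\|\,\mathbb E_{P'\sim\rho}[P'])\big],\qquad
\mathsf D=\sup_{P,Q\in\mathcal P}\chi^2(P\|Q),\qquad
\Delta=\sup_{P,Q\in\mathcal P}\Big(\int\sqrt{\mathrm dP\,\mathrm dQ}\Big)^{-2},
$$
where $\rho$ ranges over priors on $\mathcal P$.

The following is the main theorem of [HNW26a] (Theorem 1.2 in the arXiv version of September 2024), where (1) appears with 10 in place of 4.

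**Theorem 1.2.** *Let $P_1,\dots,P_n\in\mathcal P$.*

1. *If $\mathsf C<\infty$, then*
$$\chi^2(\mathbb P_n\|\mathbb Q_n)\le4\sum_{\ell=2}^n\mathsf C^\ell.\tag{1}$$
2. *If $\mathsf C<\infty$ and $\Delta<\infty$, then*
$$\chi^2(\mathbb P_n\|\mathbb Q_n)\le(e\Delta)^{\mathsf C}-1.\tag{2}$$
3. *If $\mathsf D<\infty$, then*
$$\chi^2(\mathbb P_n\|\mathbb Q_n)\le(1+\mathsf D)^{1+\mathsf C}-1.\tag{3}$$

### 1.1 Notation

Write $\mathbf 1$ for the all-ones vector and $J=\mathbf 1\mathbf 1^\top$. The permanent of a matrix is $\mathrm{Perm}(A)=\sum_{\pi\in S_n}\prod_iA_{i\pi(i)}$. For $z\in\mathbb C^n$, let $e_\ell(z)=\sum_{|S|=\ell}\prod_{i\in S}z_i$, and call $z$ *centered* if $e_1(z)=\sum_iz_i=0$. A standard complex normal variable $w\sim\mathcal{CN}(0,1)$ is rotation invariant and has $|w|^2\sim\mathrm{Exp}(1)$. Hence, for integers $a,b\ge0$,
$$\mathbb E[w^a\overline w^{\,b}]=a!\,\mathbb 1_{a=b}.\tag{4}$$

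### 1.2 Proof techniques

As in [HNW26a], we write the divergence as the average of
$$
\Phi(z):=\frac1{n!}\,\mathbb E_{w\sim\mathcal{CN}(0,1)}\Big[\prod_{i=1}^n|w+z_i|^2\Big]-1\tag{5}
$$
over a Gaussian vector $z$ whose coordinates sum to zero. With $v=\|z\|_2^2/n$, the AM–GM inequality gives $\Phi(z)\le\sum_{\ell=1}^nv^\ell/\ell!$. The only obstacle to (1) is the linear term in this bound.

Earlier proofs avoid that term by estimating each $e_\ell(z)$ separately, up to a constant independent of $\ell$. We keep the sum intact. If $v\ge1$, the quadratic term absorbs the linear one. If $v<1$, we dilate $z$ until $v=1$ and apply AM–GM there. Since $\Phi$ is a sum of nonnegative homogeneous terms of degree at least four, undoing the dilation gains a factor $v^2$.

### 1.3 Related work

Dimension-free bounds for particular permutation mixtures were obtained by Ding [Din22] and by Tang and Polyanskiy [TP23]. The general theorem is due to [HNW26a], and Liang and Han [LH25] give a finer analysis that includes lower bounds.

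We know of two earlier proofs of a bound of the form (1). Both go through the inequality $|e_\ell(z)|^2\le c\binom n\ell v^\ell$ for centered $z$.

- The original proof [HNW26a] gives $c=10$ for real $z$. It expands the likelihood ratio orthogonally and reduces to $e_\ell$ by Banach's theorem on symmetric multilinear forms. It then reduces to two-valued vectors by Lagrange multipliers, and handles those by a saddle point analysis.
- The later proof [HNW26b] gives $c=24$ for complex $z$, which can be inserted directly into the Gaussian representation. It uses a contour integral, a sublevel estimate derived from a Remez inequality for trigonometric polynomials, and Stirling's formula.

A version of the inequality with an additional polynomial factor in $\ell$ is due to Roos [Roo15].

Our proof needs no estimate on an individual $e_\ell$, and it uses none of these reductions or analytic tools. It retains the elementary part of [HNW26a]: the permanent identity, the Gaussian representation and its expansion in the $e_\ell$, the AM–GM bound, and the spectral estimates leading to (2) and (3). These are due to those authors, and we reprove them in full. The Gaussian formula for permanents is the classical Wick formula; see [AGOS17, Bar20]. The new step in Section 2 is the rescaling in Lemma 2.1, a device familiar from the Schwarz lemma. Scaling in the opposite direction is used in [HNW26b, Section 2.5] to treat marginals.

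### 1.4 Organization

Section 2 contains the whole proof of Theorem 1.2. Section 3 discusses the optimal constant in (1), and Appendix A proves the inequality needed to obtain it. Neither is used in Section 2.

## 2 Upper bounds via rescaling

### 2.1 An inequality for centered vectors

**Lemma 2.1.** *If $z\in\mathbb C^n$ is centered and $v=\|z\|_2^2/n$, then*
$$
\Phi(z)\le\min\Big\{\sum_{\ell=1}^n\frac{v^\ell}{\ell!},\ \ 4\sum_{\ell=2}^n\frac{v^\ell}{\ell!}\Big\}.
$$

*Proof.* Since $z$ is centered, the numbers $|w+z_i|^2$ have arithmetic mean $|w|^2+v$. By AM–GM and (4),
$$
\Phi(z)\le\frac{\mathbb E[(|w|^2+v)^n]}{n!}-1=\sum_{\ell=1}^n\frac{v^\ell}{\ell!}.\tag{6}
$$
This is the first bound. It implies the second if $v=0$ or $v\ge1$, because then $v\le2\cdot v^2/2!$.

Suppose that $0<v<1$. Expanding $\prod_i(w+z_i)=\sum_\ell e_\ell(z)w^{n-\ell}$ and using (4) and $e_1(z)=0$ gives
$$
\Phi(z)=\sum_{\ell=2}^n\frac{(n-\ell)!}{n!}\,|e_\ell(z)|^2.\tag{7}
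$$
The vector $z'=z/\sqrt v$ is centered, has $\|z'\|_2^2/n=1$, and satisfies $|e_\ell(z)|^2=v^\ell|e_\ell(z')|^2\le v^2|e_\ell(z')|^2$ for $\ell\ge2$. By (7), and then (6) applied to $z'$,
$$
\Phi(z)\le v^2\,\Phi(z')\le(e-1)v^2\le4\cdot\frac{v^2}{2!}.\qquad\square
$$

### 2.2 Divergence as a Gaussian average

Let $f_i=\mathrm dP_i/\mathrm d\overline P$, so that $f_i\ge0$ and $\sum_if_i=n$, and define
$$A_{ij}=\frac1n\int f_if_j\,\mathrm d\overline P.$$
This is a Gram matrix with nonnegative entries and unit row sums. It therefore has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$, with real orthonormal eigenvectors $u_1=\mathbf 1/\sqrt n,u_2,\dots,u_n$. Put
$$h_\ell=\sum_{\substack{a_2,\dots,a_n\ge0\\a_2+\dots+a_n=\ell}}\lambda_2^{a_2}\cdots\lambda_n^{a_n}.$$

**Lemma 2.2.** *There is a random vector $Z\in\mathbb C^n$ with $\sum_iZ_i=0$ such that, with $V=\|Z\|_2^2/n$,*
$$\chi^2(\mathbb P_n\|\mathbb Q_n)=\mathbb E[\Phi(Z)]\qquad\text{and}\qquad\mathbb E[V^\ell]=\ell!\,h_\ell\quad\text{for all integers }\ell\ge0.$$

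*Proof.* Let $g_1,\dots,g_n$ be i.i.d. $\mathcal{CN}(0,1)$, and set $Z=\sum_{k\ge2}\sqrt{n\lambda_k}\,g_ku_k$. Then $Z\perp\mathbf 1$ and $V=\sum_{k\ge2}\lambda_k|g_k|^2$. The multinomial theorem and (4) give $\mathbb E[V^\ell]=\ell!\,h_\ell$.

The likelihood ratio $\mathrm d\mathbb P_n/\mathrm d\mathbb Q_n$ equals $\mathbb E_\pi\prod_if_{\pi(i)}(x_i)$. Squaring and integrating, with $\pi'$ an independent copy of $\pi$, yields
$$
1+\chi^2(\mathbb P_n\|\mathbb Q_n)=\mathbb E_{\pi,\pi'}\prod_{i=1}^n\big(nA_{\pi(i)\pi'(i)}\big)=\frac{\mathrm{Perm}(nA)}{n!}.\tag{8}
$$
Let $M$ be the matrix with columns $\sqrt{n\lambda_k}\,u_k$ for $1\le k\le n$, so that $MM^\top=nA$ and $Mg=g_1\mathbf 1+Z$. By (4), for any indices $a_1,\dots,a_n,b_1,\dots,b_n$,
$$
\mathbb E\prod_{i=1}^ng_{a_i}\overline{g_{b_i}}=\#\{\pi\in S_n:\ a_i=b_{\pi(i)}\text{ for all }i\}.
$$
Multiplying by $\prod_iM_{ia_i}M_{ib_i}$ and summing over all indices gives
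$$\mathbb E\prod_{i=1}^n|g_1+Z_i|^2=\mathrm{Perm}(MM^\top)=\mathrm{Perm}(nA).$$
As $g_1$ is independent of $Z$, the claim follows from (5) and (8). $\square$

### 2.3 Proof of Theorem 1.2

Lemmas 2.1 and 2.2 together give
$$
\chi^2(\mathbb P_n\|\mathbb Q_n)\le\min\Big\{\sum_{\ell=1}^nh_\ell,\ \ 4\sum_{\ell=2}^nh_\ell\Big\}.\tag{9}
$$
Moreover,
$$
T:=\sum_{k\ge2}\lambda_k=\mathrm{Tr}(A)-1=\frac1n\sum_{i=1}^n\chi^2(P_i\|\overline P)\le\min\{\mathsf C,\mathsf D\},
$$
by the definition of $\mathsf C$ and the convexity of $\chi^2(P_i\|\cdot)$. Since $h_\ell\le T^\ell$, the second bound in (9) proves (1).

For (2) and (3) we may assume that $\mathcal P$ is not a singleton, so that $\Delta>1$. Fix any finite $K\ge\Delta$. By Cauchy–Schwarz,
$$nA_{ij}\ge\Big(\int\sqrt{f_if_j}\,\mathrm d\overline P\Big)^2\ge\frac1K.$$
Thus $A-J/(nK)$ has nonnegative entries and row sums $1-1/K$. Its eigenvalues include $\lambda_2,\dots,\lambda_n$, so these are at most $1-1/K$. On $[0,1-1/K]$ the convex function $-\log(1-x)$ lies below its chord, which has slope $K\log K/(K-1)$. The first bound in (9) and the identity $\sum_{\ell\ge0}h_\ell=\prod_{k\ge2}(1-\lambda_k)^{-1}$ now give
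$$
\log\big(1+\chi^2(\mathbb P_n\|\mathbb Q_n)\big)\le-\sum_{k\ge2}\log(1-\lambda_k)\le T\log K+\frac{T\log K}{K-1}.\tag{10}
$$

Take $K=\Delta$. Since $\log K\le K-1$, the right side is at most $\mathsf C\log\Delta+\mathsf C$. This proves (2).

Finally, suppose that $\mathsf D<\infty$. For $P,Q\in\mathcal P$ and $r=\mathrm dP/\mathrm dQ$, Hölder's inequality gives
$$1=(\mathbb E_Q[r])^3\le(\mathbb E_Q[\sqrt r])^2\,\mathbb E_Q[r^2].$$
Hence $\Delta\le1+\mathsf D$, and we may take $K=1+\mathsf D$. Since $T\le\mathsf C$ and $T\le K-1$, the right side of (10) is at most $(\mathsf C+1)\log(1+\mathsf D)$. This proves (3). $\square$

## 3 Discussion

The second bound in (9) also yields the unified spectral estimate of [HNW26b, Corollary 1.4], with 4 in place of 24. It does not yield the bounds on individual elementary symmetric polynomials in [HNW26a, HNW26b], which are of interest in their own right.

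With more work, the constant can be removed entirely.

**Theorem 3.1.** *For any $P_1,\dots,P_n\in\mathcal P$, with $h_\ell$ as in Section 2.2,*
$$
\chi^2(\mathbb P_n\|\mathbb Q_n)\le\sum_{\ell=2}^nh_\ell\le\sum_{\ell=2}^n\mathsf C^\ell .
$$

No smaller constant is valid for all $n$ and $\mathcal P$. Indeed, take $n=2$ and $0<\delta<1$, and let $\mathcal P=\{P_1,P_2\}$ consist of the laws on $\{\pm1\}$ with means $\pm\delta$. The likelihood ratio is $1-\delta^2x_1x_2$, so the divergence is $\delta^4$. For the prior with weights $(1\pm s)/2$, the expectation in the definition of $\mathsf C$ equals $\delta^2(1-s^2)/(1-\delta^2s^2)$. Thus $\mathsf C=\delta^2$, and Theorem 3.1 holds with equality.

## Appendix A: Proof of Theorem 3.1

The idea is to apply AM–GM to the derivative of $\prod_i(1+\zeta z_i)$ rather than to the polynomial itself.

**Lemma A.1.** *If $z\in\mathbb C^n$ is centered and $v=\|z\|_2^2/n$, then*
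$$\sum_{\ell=2}^n\ell^2|e_\ell(z)|^2\le n^2v^2(1+v)^{n-2}.$$

Three ingredients of the proof are borrowed. Formula (11) is the centered case of an identity of Dougall; see [Roo16, Corollary 3.1]. Studying a derivative through a compression of a diagonal matrix follows Pereira [Per03] and Malamud [Mal05]. Inequality (13) is a complex form of Pearson's inequality between skewness and kurtosis.

*Proof.* Equality holds if $n=2$ or $v=0$, so assume that $m:=n-2\ge1$ and $v>0$. Let $y_i=1+\zeta z_i$ and $p(\zeta)=\prod_iy_i$. For $\zeta$ uniform on the unit circle, the sum to be bounded is $\mathbb E|p'(\zeta)|^2$. Substituting $z_i=\frac1n\sum_j(z_i-z_j)$ and pairing $(i,j)$ with $(j,i)$ gives
$$
p'(\zeta)=\sum_iz_i\prod_{k\ne i}y_k=-\frac\zeta n\sum_{i<j}(z_i-z_j)^2\prod_{k\ne i,j}y_k.\tag{11}
$$
The weights $c_{ij}=|z_i-z_j|^2/(n^2v)$, for $i<j$, sum to one. By Cauchy–Schwarz,
$$
|p'(\zeta)|^2\le n^2v^2\sum_{i<j}c_{ij}\prod_{k\ne i,j}|y_k|^2.
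$$

Complete the orthonormal columns $\mathbf 1/\sqrt n$ and $z/\sqrt{nv}$ to a unitary matrix by an $n\times m$ block $W$. The $k$th row of $W$ has squared norm
$$\omega_k=1-\frac1n-\frac{|z_k|^2}{nv}\ge0,\qquad\text{and}\qquad\sum_k\omega_k=m.$$
Set $\alpha=\frac1m\sum_k\omega_k|z_k|^2\ge0$ and $\beta=\frac1m\sum_k\omega_kz_k$.

The minor of the first two columns in rows $i,j$ has squared modulus $c_{ij}$. By Jacobi's identity, complementary minors of a unitary matrix have equal modulus, so the minor of $W$ omitting rows $i,j$ also has squared modulus $c_{ij}$. The Cauchy–Binet formula, followed by AM–GM for the eigenvalues, gives
$$
\sum_{i<j}c_{ij}\prod_{k\ne i,j}|y_k|^2=\det\big(W^{*}\mathrm{diag}(|y_k|^2)W\big)\le\Big(\frac1m\sum_k\omega_k|y_k|^2\Big)^m=\big(1+\alpha+2\Re(\beta\zeta)\big)^m.
$$
Average over $\zeta$. Using $\binom{m-j}j\le m^j$ and $1+\alpha\ge1$, we obtain
$$
\frac{\mathbb E|p'(\zeta)|^2}{n^2v^2}\le\sum_{0\le j\le m/2}\binom mj\binom{m-j}j(1+\alpha)^{m-2j}|\beta|^{2j}\le\big(1+\alpha+m|\beta|^2\big)^m.\tag{12}
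$$

It remains to check that
$$\alpha+m|\beta|^2\le v.\tag{13}$$
Bessel's inequality for the vector $\omega$ and the orthonormal pair $\mathbf 1/\sqrt n$, $z/\sqrt{nv}$ gives
$$
\frac{m^2}n+\frac{m^2|\beta|^2}{nv}\le\sum_k\omega_k^2=\sum_k\omega_k\Big(1-\frac1n-\frac{|z_k|^2}{nv}\Big)=\frac{m(m+1)}n-\frac{m\alpha}{nv},
$$
which rearranges to (13). $\square$

*Proof of Theorem 3.1.* Let $z$ be centered. Apply Lemma A.1 to $\sqrt t\,z$, and integrate over $t\in(0,1)$ against $t^{-1}\log(1/t)\,\mathrm dt$. Since $\int_0^1t^{\ell-1}\log(1/t)\,\mathrm dt=\ell^{-2}$,
$$
\sum_{\ell=2}^n|e_\ell(z)|^2\le\sum_{\ell=2}^n\frac{n^2}{\ell^2}\binom{n-2}{\ell-2}v^\ell=\sum_{\ell=2}^n\frac{n(\ell-1)}{(n-1)\ell}\binom n\ell v^\ell\le\sum_{\ell=2}^n\binom n\ell v^\ell.
$$
Apply this to $z/|w|$, multiply by $|w|^{2n}/n!$, and average over $w\sim\mathcal{CN}(0,1)$. By (4) and (7), the result is
$$\Phi(z)\le\sum_{\ell=2}^n\frac{v^\ell}{\ell!}.$$
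Lemma 2.2 and the bound $h_\ell\le T^\ell\le\mathsf C^\ell$ complete the proof. $\square$

## References

[AGOS17] N. Anari, L. Gurvits, S. Oveis Gharan and A. Saberi. Simply exponential approximation of the permanent of positive semidefinite matrices. arXiv:1704.03486, 2017.

[Bar20] A. Barvinok. A remark on approximating permanents of positive definite matrices. arXiv:2005.06344, 2020.

[Din22] Y. Ding. PhD thesis, New York University, 2022.

[HNW26a] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. *Ann. Statist.* 54(3):1594–1621, 2026. arXiv:2408.09341.

[HNW26b] Y. Han and J. Niles-Weed. Elementary symmetric polynomial inequalities for centered vectors and matrices. arXiv:2607.23836, 2026.

[LH25] Y. Liang and Y. Han. Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584, 2025.

[Mal05] S. Malamud. Inverse spectral problem for normal matrices and the Gauss–Lucas theorem. *Trans. Amer. Math. Soc.* 357(10):4043–4064, 2005.

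[Per03] R. Pereira. Differentiators and the geometry of polynomials. *J. Math. Anal. Appl.* 285(1):336–348, 2003.

[Roo15] B. Roos. On Bobkov's approximate de Finetti representation via approximation of permanents of complex rectangular matrices. *Proc. Amer. Math. Soc.* 143(4):1785–1796, 2015.

[Roo16] B. Roos. New permanent approximation inequalities via identities. arXiv:1612.03702, 2016.

[TP23] J. Tang and Y. Polyanskiy. Capacity of noisy permutation channels. *IEEE Trans. Inform. Theory*, 2023.
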